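# On the Divergence of Discrete Shape Gradients for the Low Cycle Fatigue Functional on a Periodic Plate

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct adjoint equation of the low cycle fatigue (LCF) functional is not defined on $H^1$. Bittner's thesis on shape calculus in classical function spaces leaves open whether its finite element solutions nevertheless converge in $H^1$. We show that they need not, and that the defect can reach the shape derivative and the optimal value.

We work on a periodic plate with one clamped and one traction-free face, and with Lagrange elements of any degree. The load is smooth, and the trace of the surface stress does not vanish identically. On every quasi-uniform family of tetrahedral meshes, the $H^s$-error of the discrete adjoint state has the exact order $h^{1/2-s}$, $0\le s\le1$.

We then construct quasi-uniform layered meshes with two properties. First, the worst error of the discrete shape derivative over the unit ball of $C^s$ has the exact order $h^{s-1}$, $0\le s<3/2$. Second, on a small fixed set of Lipschitz deformations, the discrete optimal value stays below the true one by an amount independent of $h$.

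## Introduction

An optimizer that reduces the failure probability of a component only sees the finite element value of that probability. One hopes that any gain which survives mesh refinement is real. For fatigue driven by the surface stress, this can fail even when the initial shape is flat and the state is smooth.

**Historical background and recent development**

The probabilistic LCF functional goes back to Gottschalk and Schmitz [14]. Gottschalk and Saadi [13] computed its gradient with respect to the mesh nodes by a discrete adjoint equation. Bittner [3] proved shape differentiability in Hölder spaces and derived a well-posed adjoint equation and the Hadamard gradient.

For volume functionals of the state, finite element shape derivatives converge in smooth directions [16]. Convergence of discrete material derivatives for the Stokes problem is proved in [20]. Known defects of discrete sensitivities include jagged optimal boundaries [4], spurious mesh deformations [8], and errors at unresolved interfaces [11].

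The closest earlier ideas come from fluid dynamics. There, only certain boundary functionals lead to a well-posed adjoint problem [1, 12], and consistency of the discrete adjoint can be restored by modifying the functional [15]. Mesh divergence of inviscid adjoints is observed numerically in [18]. We know of no earlier sharp lower bounds for the discrete shape derivative of a surface stress functional, and of no proof of a resulting gap in the optimal value.

**Motivation**

Section 7.1 of [3] notes that the direct adjoint equation can be solved on each fixed mesh, and that convergence in $H^1$ is unclear. Section 8.2 of [3] discusses descent directions and proposes a smoothing in $H^1$ of the surface. We ask how far this calculus extends to the discretized problem. A flat plate is triangulated exactly, so our lower bounds cannot be attributed to a poor approximation of the boundary.

**Outline and contributions**

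*Section 1* fixes the setting. The lower bounds below concern the plate and loads whose surface stress has a trace that is not identically zero.

*Sections 2 and 3* treat arbitrary quasi-uniform meshes.

- The discrete adjoint state converges in $H^s$ exactly for $s<1/2$. Its $H^1$-norm grows like $h^{-1/2}$ (Theorem 2.1).
- Up to a small remainder, the error of the discrete shape derivative is an explicit boundary integral (Proposition 3.1).

*Section 4* constructs layered meshes and a wrinkle of height $O(h)$ that depends neither on the load nor on the fatigue law.

*Sections 5 and 6* contain the main results. They hold on these meshes, for all but finitely many relative thicknesses of the top layer.

- The discrete shape derivative converges uniformly on the unit ball of $C^s$ if and only if $s>1$ (Theorem 5.1).
- The descent directions for $L^2$ and for the volume $H^1$ product are unbounded. The surface $H^1$ direction does not converge to the true one in its norm (Corollary 5.2).
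- Deformations with slope at most $\epsilon$ and size at most $\epsilon^4$ lower the computed functional by $c\epsilon$, but the true one by at most $C\epsilon^2$ (Theorem 6.3).

*Section 7* gives a modified functional whose derivative converges uniformly over Lipschitz directions.

## 1 The LCF Functional and its Discretization

### 1.1 State, adjoint state and shape gradient

Let $a_1=(1,0)$, $a_2=(\frac12,\frac{\sqrt3}2)$, $\Lambda=\mathbb Za_1+\mathbb Za_2$ and $\mathbb T=\mathbb R^2/6\Lambda$. The plate is
$$\Omega=\mathbb T\times(-1,0),\qquad \Gamma_D=\mathbb T\times\{-1\},\qquad \Gamma=\mathbb T\times\{0\},\qquad n=e_3 .$$
We write $x=(x',x_3)$ and $V_n=V\cdot n$. For matrix fields, $(\operatorname{div}_\Gamma A)_i=\partial_1A_{i1}+\partial_2A_{i2}$. The norms of $H^s(\Omega)$, $L^2(\Gamma)$ and $W^{1,\infty}(\Omega)$ are $\|\cdot\|_s$, $\|\cdot\|_\Gamma$ and $\|\cdot\|_{1,\infty}$. The space $H^1_D$ consists of the $H^1$ vector fields that vanish on $\Gamma_D$.

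Fix $\lambda,\mu>0$ and $f\in C^\infty(\mathbb T\times\mathbb R,\mathbb R^3)$. Put $\mathbb CA=\lambda\operatorname{tr}(A)I+\mu(A+A^\top)$ and $\sigma(v)=\mathbb CDv$. The state $u\in H^1_D$ solves
$$B(u,v):=\int_\Omega\sigma(u):Dv=\int_\Omega f\cdot v=:L(v)\qquad\forall v\in H^1_D .$$
It is smooth, and $\sigma:=\sigma(u)$ satisfies $\sigma n=0$ on $\Gamma$. By elliptic regularity, the solution $w\in H^1_D$ of
$$B(w,v)=\int_\Omega f_0\cdot v+\int_\Gamma g\cdot v\qquad\forall v\in H^1_D\tag{1.1}$$
satisfies $\|w\|_2\le C(\|f_0\|_0+\|g\|_{H^{1/2}(\Gamma)})$.

**Definition 1.1.** Let $\Phi\in C^3([0,\infty))$ be nonnegative, with $\Phi'>0$ on $(0,\infty)$. With the deviator $\sigma'=\sigma-\frac13\operatorname{tr}(\sigma)I$, set
$$\mathcal F(\sigma)=\Phi(\tfrac32|\sigma'|^2),\qquad J(\Omega)=\int_\Gamma\mathcal F(\sigma).$$
The load is *nondegenerate* if $\operatorname{tr}\sigma\not\equiv0$ on $\Gamma$.

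The LCF density has this form under the parameter restrictions of [3, §6.5]. As in the adjoint equations of [3], we integrate over the free surface. The degenerate loads form a proper linear subspace. Since $\sigma'n=-\frac13\operatorname{tr}(\sigma)n$ on $\Gamma$, a load is nondegenerate exactly when
$$\kappa:=\int_\Gamma\Phi'(\tfrac32|\sigma'|^2)\,(\operatorname{tr}\sigma)^2>0 .$$

On $\Gamma$ define
$$N=\mathbb C\mathcal F'(\sigma)=6\mu\Phi'\sigma',\qquad \zeta=\frac{N_{33}}{\lambda+2\mu},\qquad N_\Gamma=N-\zeta\,\mathbb C(n\otimes n).$$
Then
$$Nn=-2\mu\Phi'\operatorname{tr}(\sigma)\,n,\qquad N_\Gamma n=0,\qquad N:Dv=N_\Gamma:Dv+\zeta\,\sigma_{33}(v).\tag{1.2}$$
The adjoint state $p\in H^2$ of [3, §7.3] solves (1.1) with $f_0=0$ and $g=-\operatorname{div}_\Gamma N_\Gamma$. For an $H^2$ solution $w$ of (1.1), formula (1.2) gives
$$\int_\Gamma N:Dw=B(p,w)+\int_\Gamma\zeta\,g\cdot n=\int_\Omega f_0\cdot p+\int_\Gamma g\cdot(p+\zeta n).\tag{1.3}$$
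With $\tau(V)=V_nf+\operatorname{div}_\Gamma(V_n\sigma)$, the shape derivative of [3, §7.3] becomes
$$dJ[V]=\int_\Gamma V_n\,\partial_3[\mathcal F(\sigma)]+\tau(V)\cdot(p+\zeta n)=\int_\Gamma G\,V_n,\tag{1.4}$$
where $G=\partial_3[\mathcal F(\sigma)]+f\cdot(p+\zeta n)-\sigma:Dp\in L^2(\Gamma)$. See also Remark 3.2. The last integral defines $dJ[V]$ for all continuous $V$.

### 1.2 Finite element spaces

All mesh families are conforming, tetrahedral, shape regular and quasi-uniform, with mesh size $h$. Fix $k\ge1$. Let $X_h\subset H^1_D$ be the continuous fields that are piecewise polynomials of degree at most $k$, and let $I_h$ be Lagrange interpolation.

Estimates are meant for small $h$, with constants $c,C>0$ independent of $h$. The symbol $\asymp$ denotes two-sided bounds. We use the following standard estimates [5, 19] for $w\in H^2\cap H^1_D$, $v\in X_h$, elements $T$, $0\le s\le1$ and fixed smooth multipliers $\chi$:
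$$\|w-I_hw\|_0+h\|w-I_hw\|_1+h^{3/2}\|D(w-I_hw)\|_\Gamma\le Ch^2\|w\|_2,\tag{1.5}$$
$$\|Dv\|_{L^\infty(T)}\le Ch^{-3/2}\|Dv\|_{L^2(T)},\quad \|Dv\|_\Gamma\le Ch^{-1/2}\|v\|_1,\quad \|v\|_1\le Ch^{s-1}\|v\|_s,\tag{1.6}$$
$$\|\chi v-I_h(\chi v)\|_1+h^{1/2}\|D(\chi v-I_h(\chi v))\|_\Gamma\le Ch\|v\|_1.\tag{1.7}$$

**Definition 1.2.** For $\theta\in X_h$ with $\|D\theta\|_\infty<1$, let $\Omega_\theta$ and $\Gamma_\theta$ be the images of $\Omega$ and $\Gamma$ under $\mathrm{id}+\theta$. Let $u_{h,\theta}$ be the Galerkin state on $\Omega_\theta$ in the isoparametric space $X_h\circ(\mathrm{id}+\theta)^{-1}$. Set
$$J_h(\theta)=\int_{\Gamma_\theta}\mathcal F(\sigma(u_{h,\theta})),$$
and let $dJ_h[V]$ be the derivative of $J_h$ at $0$ in the direction $V\in X_h$. With $u_h=u_{h,0}$ and $N_h=\mathbb C\mathcal F'(\sigma(u_h))$, the *discrete adjoint state* $p_h\in X_h$ solves
$$B(p_h,v)=\int_\Gamma N_h:Dv\qquad\forall v\in X_h.\tag{1.8}$$

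This is the scheme of [13] on tetrahedra, with exact integration. The next lemma is proved in the appendix.

**Lemma 1.3.** *We have $\|u-u_h\|_1\le Ch$, $\|Du_h\|_\infty\le C$ and*
$$\|D(u-u_h)\|_\Gamma+\|N-N_h\|_\Gamma\le Ch^{5/6}.$$

## 2 Discrete Adjoint States

**Theorem 2.1 (Divergence of the Adjoint State).** *Let $r_h=(p_h-p)|_\Gamma-\zeta n$. On every mesh family the following holds.*

*i) $\|p_h-p\|_s\le Ch^{1/2-s}$ for $0\le s\le1$. Moreover, $\|r_h\|_\Gamma\le C$ and $\|r_h\|_{H^{-1/2}(\Gamma)}\le Ch^{1/2}$.*

*ii) For a nondegenerate load, $\|p_h-p\|_s\asymp h^{1/2-s}$ for $0\le s\le1$.*

*iii) For a degenerate load, $\|p_h-p\|_1\le Ch^{1/3}$.*

*Proof.* i) Testing (1.8) with $p_h$ and using Korn's inequality and (1.6) gives $\|p_h\|_1\le Ch^{-1/2}$.

Let $w$ solve (1.1), and let $w_h$ be its Galerkin approximation. By (1.5) and (1.6), $\|D(w-w_h)\|_\Gamma\le Ch^{1/2}\|w\|_2$. Together with Lemma 1.3, this gives
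$$\int_\Omega f_0\cdot p_h+\int_\Gamma g\cdot p_h=B(w_h,p_h)=\int_\Gamma N_h:Dw_h=\int_\Gamma N:Dw+O(h^{1/2}\|w\|_2).$$
Subtracting (1.3) yields $\|p_h-p\|_0+\|r_h\|_{H^{-1/2}(\Gamma)}\le Ch^{1/2}$. Interpolation gives the bounds in $H^s$. The bound for $\|r_h\|_\Gamma$ follows from the trace inequality
$$\|p_h-p\|_\Gamma^2\le2\|p_h-p\|_0\|p_h-p\|_1.\tag{2.1}$$

ii) By i), $p_h-p$ converges weakly in $L^2(\Gamma)$ to $\zeta n\ne0$. So the left side of (2.1) is bounded below, and $\|p_h-p\|_1\ge ch^{-1/2}$. The same bound holds for $p_h-I_hp$, and (1.6) gives $\|p_h-I_hp\|_s\ge ch^{1/2-s}$. Finally, $\|p-I_hp\|_s\le Ch^{2-s}$.

iii) Here $N=N_\Gamma$. For $v\in X_h$ we obtain
$$|B(p_h-p,v)|=\Big|\int_\Gamma(N_h-N_\Gamma):Dv\Big|\le Ch^{5/6-1/2}\|v\|_1.$$
Take $v=p_h-I_hp$. ∎

**Remark 2.2.** The proof also applies if (1.8) is posed with $N$ in place of $N_h$, as in [3, §7.1]. In both versions, $p_h$ converges in $H^1$ if and only if the load is degenerate.

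## 3 Discrete Shape Derivatives

**Proposition 3.1.** *On every mesh family and for all $V\in X_h$,*
$$dJ_h[V]-dJ[V]=\int_\Gamma r_h\cdot\tau(V)+O(h^{1/2}\|V\|_{1,\infty}).$$

*Proof.* Pull the forms on $\Omega_{\delta V}$ back to $\Omega$. Their derivatives at $\delta=0$ are
$$\dot B(v,w)=\int_\Omega\operatorname{div}(V)\,\sigma(v):Dw-\mathbb C(Dv\,DV):Dw-\sigma(v):(Dw\,DV),$$
$$\dot L(w)=\int_\Omega(Df\,V+f\operatorname{div}V)\cdot w .$$
The material derivative $\dot u_h\in X_h$ solves $B(\dot u_h,w)=\dot L(w)-\dot B(u_h,w)$ for $w\in X_h$. With (1.8), this gives
$$dJ_h[V]=\int_\Gamma\big[\mathcal F(\sigma(u_h))\operatorname{div}_\Gamma V-N_h:(Du_h\,DV)\big]+\dot L(p_h)-\dot B(u_h,p_h).\tag{3.1}$$

For smooth $w\in H^1_D$, the product rule gives
$$-\dot B(u,w)=B(Du\,V,w)+B(u,Dw\,V)-\int_\Omega\operatorname{div}\big((\sigma:Dw)V\big).$$
Here $B(u,Dw\,V)=L(Dw\,V)$, and $L(Dw\,V)+\dot L(w)=\int_\Omega\operatorname{div}((f\cdot w)V)$. We apply the divergence theorem and integrate by parts on $\Gamma$, using $\sigma n=0$. The result is
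$$\dot L(w)-\dot B(u,w)=B(Du\,V,w)+\int_\Gamma\tau(V)\cdot w.\tag{3.2}$$
By density, (3.2) holds for all $w\in H^1_D$.

Write $\approx$ for equality up to $O(h^{1/2}\|V\|_{1,\infty})$. By Lemma 1.3 and $\|p_h\|_1\le Ch^{-1/2}$, we may replace $u_h,N_h$ by $u,N$ in (3.1). By (1.7) and (1.8),
$$B(Du\,V,p_h)\approx\int_\Gamma N_h:DI_h(Du\,V)\approx\int_\Gamma N:\big(Du\,DV+(V\cdot\nabla)Du\big).$$
Hence (3.2) with $w=p_h$ yields
$$dJ_h[V]\approx\int_\Gamma\mathcal F(\sigma)\operatorname{div}_\Gamma V+N:(V\cdot\nabla)Du+\tau(V)\cdot p_h.\tag{3.3}$$
The second summand equals $V\cdot\nabla[\mathcal F(\sigma)]$. So the first two summands integrate to $\int_\Gamma V_n\partial_3[\mathcal F(\sigma)]$. Now subtract (1.4). ∎

**Remark 3.2.** For smooth $V$, identity (3.2) says that the local shape derivative $u'=\dot u-Du\,V$ solves (1.1) with $f_0=0$ and $g=\tau(V)$. Thus (1.3) confirms (1.4) for the plate.

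Let $C^s=C^{\lfloor s\rfloor,s-\lfloor s\rfloor}(\overline\Omega,\mathbb R^3)$ and
$$\operatorname{err}_h(s)=\sup\big\{|dJ_h[I_hV]-dJ[V]|:\ \|V\|_{C^s}\le1,\ V=0\text{ on }\Gamma_D\big\}.$$

**Corollary 3.3.** *On every mesh family, $\operatorname{err}_h(s)\le Ch^{s-1}$ for $0\le s<3/2$.*

*Proof.* Proposition 3.1 gives $|dJ_h[I_hV]|\le C\|I_hV\|_{1,\infty}$. For $s\le1$, this is at most $Ch^{s-1}$, while $|dJ[V]|\le C$.

Let $s=1+\alpha$ with $0<\alpha<1/2$. Then $\|V-I_hV\|_{1,\infty}\le Ch^\alpha$, so it remains to bound $\int_\Gamma r_h\cdot\tau(V)$. The field $\tau(V)$ is bounded in $C^{0,\alpha}(\Gamma)$. Its mollification $\tau_h$ at scale $h$ satisfies
$$\|\tau(V)-\tau_h\|_\Gamma\le Ch^\alpha,\qquad\|\tau_h\|_{H^{1/2}(\Gamma)}\le Ch^{\alpha-1/2}.$$
Apply the two bounds for $r_h$ from Theorem 2.1. ∎

## 4 A Family of Layered Meshes

### 4.1 The reference layer and the wrinkle

Triangulate $\mathbb T$ by the unit equilateral triangles with vertices in $\Lambda$. Give the vertex $j_1a_1+j_2a_2$ the *rank* $(j_1-j_2)\bmod3\in\{0,1,2\}$, with one exception: the origin of $\mathbb T$ gets rank $3$. Neighbours have different ranks, and each triangle has exactly one vertex of rank $2$. Rotation by $2\pi/3$ about the origin preserves the ranks.

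Let $\phi_i$ be the piecewise linear hat function of the vertex $i$. Let $b_i$ be the sum of the hat functions of all vertices of lower rank. We split $\Sigma=\mathbb T\times(0,1)$ into the tetrahedra
$$T_{K,i}=\{y:\ y'\in K,\ b_i(y')\le y_3\le b_i(y')+\phi_i(y')\},$$
where $K$ is a triangle and $i$ one of its vertices. This is the usual conforming subdivision of prisms by a vertex ordering [7]. The tetrahedron $T_{K,i}$ has a face on $\{y_3=1\}$ exactly when $i$ has the highest rank in $K$.

**Definition 4.1.** Let $t>0$, $1/h\in\mathbb N$ and $(t+1)h\le1$. Cut $\Omega$ into a top layer of thickness $th$, layers of thickness $h$, and a bottom layer of thickness in $[h,2h)$. The mesh $\mathcal T_h^t$ fills each layer periodically with the subdivision of $\Sigma$, scaled horizontally by $h$ and vertically to the thickness of the layer.

For fixed $t$, this family is shape regular and quasi-uniform. Each mesh is invariant under translations by $6h\Lambda$ and under rotation by $2\pi/3$ about the $x_3$-axis.

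Let $S$ and $Y$ be the scalar Lagrange spaces of degree $k$ on $\mathbb T$ and on $\Sigma$. Every function in $S$, extended independently of $y_3$, lies in $Y$. Hence there is a unique $\psi\in Y$ with $\psi(\cdot,0)=0$ and
$$\int_\Sigma\partial_3\psi\,\partial_3v=\int_{\mathbb T}\partial_3v(y',1)\,dy'\qquad\forall v\in Y.\tag{4.1}$$
The *wrinkle profile* is $\rho=\psi(\cdot,1)\in S$. By uniqueness, it is invariant under the rotation. We regard $\nabla\rho$ as a horizontal vector in $\mathbb R^3$.

**Lemma 4.2.** *For every $k\ge1$ there is $v\in S^3$ with $\int_{\mathbb T}\nabla\rho\cdot v\ne0$.*

*Proof.* (Step 1) Call $P_i=\bigcup_{K\ni i}T_{K,i}$ the tent of $i$. For $v\in Y$, the function
$$v\big(y',\min\{\max\{y_3,b_i\},b_i+\phi_i\}\big)-v(y',b_i)$$
lies in $Y$ and has vertical derivative $1_{P_i}\partial_3v$. Thus (4.1) determines $\partial_3\psi$ on each tent separately. Tents of rank $0$ or $1$ have no top face, so $\partial_3\psi=0$ on them.

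Let $\omega\ne0$ be the polynomial of degree $<k$ such that $\int_0^1\omega(s)q(s)s^2ds=q(1)$ for all $q$ of degree $<k$. Consider a tetrahedron $T$ with face $K\times\{1\}$ and apex at height $0$. Its slice at height $s$ has area $s^2|K|$. The mean over this slice of a polynomial $q(y)$ of degree $<k$ is a polynomial of degree $<k$ in $s$. Therefore
$$\int_T\omega(y_3)\,q(y)\,dy=\int_Kq(y',1)\,dy'.\tag{4.2}$$
If $i$ outranks all its neighbours, it follows that $\partial_3\psi=\omega(y_3)$ on $P_i$. The contribution of this tent to $\rho=\int_0^1\partial_3\psi\,dy_3$ is then $R(\phi_i)$, where $R(s)=\int_{1-s}^1\omega$. This applies to the origin, and to all vertices of rank $2$ except the three that are adjacent to the origin.

(Step 2) Let $\rho_0$ be the sum of $R(\phi_i)$ over all vertices of rank $2$. By (4.2), $\int_K\rho_0q=\int_Kq$ for every triangle $K$ and every $q$ of degree $<k$. Hence $\int_{\mathbb T}\rho_0\nabla v=0$ for all $v\in S$.

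By Step 1, $\rho_1=\rho-\rho_0\in S$ is supported in the disc of radius $2$ about the origin. It is not zero, because it equals $R(\phi_0)$ on the edge from $0$ to $a_1$. It remains to find $v\in S$ with $\int_{\mathbb T}\rho_1\nabla v\ne0$.

(Step 3) Use coordinates $\xi$ with respect to the basis $a_1$, $a_2-a_1$. Among the vertices of those triangles in the disc on which $\rho_1\not\equiv0$, choose one that minimizes $\xi_1+\xi_2$. Call it $z$, and translate the coordinates so that $z=0$.

The neighbours of $z$ are $\pm(1,0)$, $\pm(1,1)$ and $\pm(0,1)$. By minimality, $\rho_1$ vanishes on all triangles at $z$ except possibly
$$K_1=\{0\le\xi_2\le\xi_1\le1\},\qquad K_2=\{0\le\xi_1\le\xi_2\le1\}.$$
After exchanging the coordinates if necessary, $\rho_1\not\equiv0$ on $K_1$. By continuity, $\rho_1$ vanishes on the edge $\xi_2=0$. So $\rho_1=\xi_2q$ on $K_1$, with $q\ne0$ of degree $<k$. On $K_1\cup K_2$ put
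$$v(\xi)=-\int_{\max\{\xi_1,\xi_2\}}^1q(s,\xi_2)\,ds .$$
This function is continuous, piecewise of degree at most $k$, and zero on the edges $\xi_1=1$ and $\xi_2=1$. Set all other nodal values to zero. We obtain $v\in S$ supported in the triangles at $z$, with $\partial_{\xi_1}v=q$ on $K_1$ and $\partial_{\xi_1}v=0$ on $K_2$. Hence
$$\int\rho_1\,\partial_{\xi_1}v\,d\xi=\int_{K_1}\xi_2\,q^2\,d\xi>0.\qquad∎$$

### 4.2 The cell problem

For $t\ge0$, mesh $Z_t=\mathbb T\times(-\infty,t)$ by copies of $\Sigma$ below height $0$ and, if $t>0$, one copy of thickness $t$ above. Let $\mathcal X_t$ be the space of Lagrange vector fields of degree $k$ with $Dv\in L^2(Z_t)$, modulo constants. Let $B_t$ be the elasticity form on $Z_t$.

Periodic rigid motions are constant. So Korn's inequality, applied on slabs of unit thickness, gives $B_t(v,v)\ge c\|Dv\|^2_{L^2(Z_t)}$ with $c$ independent of $t$. Hence there is a unique $w^t\in\mathcal X_t$ with
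$$B_t(w^t,v)=\int_{\mathbb T}\nabla\rho\cdot v(\cdot,t)\qquad\forall v\in\mathcal X_t.\tag{4.3}$$
By the trace and Poincaré inequalities, $\|Dw^t\|_{L^2(Z_t)}$ is bounded uniformly in $t$. For $t>0$ set
$$\gamma(t)=\frac1{2|\mathbb T|}\int_{\mathbb T}\partial_3w^t_3(y',t)\,dy'.$$

**Lemma 4.3.** *The function $\gamma$ is rational and has a positive limit as $t\to0$. In particular, it has only finitely many zeros.*

*Proof.* In $Z_0$, the field $w^t$ is the discrete extension of least energy of its trace at height $0$. This extension operator does not depend on $t$. So (4.3) reduces to a finite linear system for the nodal values in the top layer, with a matrix $t^{-1}A_{-1}+A_0+tA_1$ and a fixed right side. Therefore $\gamma$ is rational.

Normalize $w^t(\cdot,0)$ to have mean zero, and let $t\to0$. Test (4.3) with $v\in\mathcal X_0$, extended independently of $y_3$ to the top layer. That layer contributes $O(t^{1/2})$ to $B_t$. Hence $w^t|_{Z_0}\rightharpoonup w^0$ in $\mathcal X_0$, and the traces at height $0$ converge in $S^3$.

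The rescaled field $W^t(y)=w^t(y',ty_3)$ satisfies $\|\partial_3W^t\|_{L^2(\Sigma)}\le Ct^{1/2}$. Thus $W^t\to w^0(\cdot,0)$ in the finite-dimensional space $Y^3$.

Now test (4.3) with $\psi(y',y_3/t)e_3$, extended by zero. The right side vanishes, since $\nabla\rho$ is horizontal. The horizontal derivatives of the test function contribute $O(t^{1/2})$. What remains is
$$\frac{\lambda+2\mu}{t}\int_\Sigma\partial_3W_3^t\,\partial_3\psi+\lambda\int_\Sigma(\partial_1W_1^t+\partial_2W_2^t)\,\partial_3\psi=O(t^{1/2}).$$
By (4.1), the first term equals $2|\mathbb T|(\lambda+2\mu)\gamma(t)$. The second integral tends to
$$\int_{\mathbb T}\rho\,(\partial_1w_1^0+\partial_2w_2^0)=-\int_{\mathbb T}\nabla\rho\cdot w^0=-B_0(w^0,w^0).$$
Lemma 4.2 shows that $w^0\ne0$. Hence
$$\lim_{t\to0}\gamma(t)=\frac{\lambda\,B_0(w^0,w^0)}{2|\mathbb T|(\lambda+2\mu)}>0.\qquad∎$$

The function $\gamma$ depends only on $k$, $\lambda$ and $\mu$.

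### 4.3 The derivative along the wrinkle

The next proof is a discrete version of the method of oscillating test functions from homogenization [2].

**Proposition 4.4.** *On the meshes $\mathcal T_h^t$, let $V_h\in X_h$ satisfy $\|V_h\|_{1,\infty}\le C$ and $V_h\cdot n=h\rho(x'/h)$ on $\Gamma$. Then*
$$dJ[V_h]\to0,\qquad dJ_h[V_h]\to-2\mu\,\gamma(t)\,\kappa .$$

*Proof.* (Step 1) By (1.4), $dJ[V_h]=O(h)$. Further, $\tau(V_h)=\sigma\,(\nabla\rho)(x'/h)+O(h)$, which tends weakly to zero in $L^2(\Gamma)$. Proposition 3.1 and $\|p_h\|_\Gamma\le C$ give
$$dJ_h[V_h]=\int_\Gamma p_h\cdot\sigma\,(\nabla\rho)(x'/h)+o(1).$$
On $\Gamma$, the stress is a sum of three terms $\chi(x')E$, where $\chi$ is smooth and $E$ is a constant symmetric matrix with $En=0$. Put $g_h=E\,(\nabla\rho)(x'/h)$. By (1.2), it suffices to show
$$\int_\Gamma\chi\,g_h\cdot p_h\to\gamma(t)\operatorname{tr}(E)\int_\Gamma\chi N_{33}.\tag{4.4}$$

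(Step 2) Let $w_h\in X_h$ solve $B(w_h,v)=\int_\Gamma g_h\cdot v$ for all $v\in X_h$. By uniqueness, $w_h$ is $6h\Lambda$-periodic. The right side equals $-h\int_\Gamma\rho(x'/h)E:Dv$. So (1.6) gives
$$\|w_h\|_1\le Ch^{1/2},\qquad\|Dw_h\|_\Gamma\le C.$$
Consider the commutator
$$B(w_h,\chi p_h)-B(\chi w_h,p_h)=\int_\Omega\sigma(w_h):(p_h\otimes\nabla\chi)-\mathbb C(w_h\otimes\nabla\chi):Dp_h .$$
After integrating the last term by parts, it is bounded by $C\|w_h\|_1(\|p_h\|_0+\|p_h\|_\Gamma)\le Ch^{1/2}$. We apply (1.7) to $\chi p_h$ and $\chi w_h$, and use the equations for $w_h$ and $p_h$. Up to errors $O(h^{1/2})$, this gives
$$\int_\Gamma\chi\,g_h\cdot p_h\approx B(w_h,I_h(\chi p_h))\approx B(I_h(\chi w_h),p_h)=\int_\Gamma N_h:DI_h(\chi w_h)\approx\int_\Gamma\chi N:Dw_h.$$
Since $\chi N$ is Lipschitz and $Dw_h$ is periodic, we may replace $Dw_h$ by its mean over $\Gamma$ at the cost $O(h)$. Horizontal derivatives have mean zero, and $Nn=N_{33}n$. Therefore
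$$\int_\Gamma\chi\,g_h\cdot p_h=M_h(E)\int_\Gamma\chi N_{33}+O(h^{1/2}),\qquad M_h(E):=\frac1{|\mathbb T|}\int_\Gamma\partial_3w_{h,3}.$$

(Step 3) The map $M_h$ is linear. It is invariant under conjugation by the rotation through $2\pi/3$, because the mesh, $B$ and $\rho$ are invariant. The average of $E$ over the three rotations is $\frac12\operatorname{tr}(E)E_0$, where $E_0=\operatorname{diag}(1,1,0)$. Hence $M_h(E)=\frac12\operatorname{tr}(E)M_h(E_0)$.

For $E=E_0$, put $\hat w_h(y)=h^{-1}w_h(hy',h(y_3-t))$. These fields are defined on cylinders that exhaust $Z_t$, and their gradients are bounded in $L^2$. They satisfy (4.3) for any given $v$ of bounded support once $h$ is small.

Such $v$ are dense in $\mathcal X_t$. Indeed, subtract the mean over a deep layer, set the nodal values below the top of that layer to zero, and use Poincaré's inequality on that layer. It follows that $D\hat w_h\rightharpoonup Dw^t$. On the top layer the convergence is uniform, because the space there has finite dimension. Thus $M_h(E_0)\to2\gamma(t)$, which proves (4.4). ∎

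## 5 Lower Bounds for Shape Derivatives and Descent Directions

On $\mathcal T_h^t$, define the *wrinkle* $V_h^*\in X_h$ by
$$V_h^*(x)=h\,\psi\Big(\frac{x'}h,\,1+\frac{x_3}{th}\Big)\,n$$
in the top layer, and by zero below. It satisfies the hypotheses of Proposition 4.4, and $\|V_h^*\|_1\le Ch^{1/2}$.

**Theorem 5.1 (Exact Order of the Discrete Shape Derivative).** *Let $k\ge1$ and let the load be nondegenerate. Let $t>0$ not be one of the finitely many zeros of $\gamma$. Then on the meshes $\mathcal T_h^t$,*
$$\operatorname{err}_h(s)\asymp h^{s-1}\qquad\text{for }0\le s<3/2 .$$

*Proof.* The upper bound is Corollary 3.3. For the lower bound, choose a smooth function that agrees with $\psi$ at the Lagrange nodes and vanishes near $y_3=0$. Use it in place of $\psi$ in the definition of $V_h^*$. This gives smooth fields $\tilde V_h$ with
$$I_h\tilde V_h=V_h^*,\qquad\|\tilde V_h\|_{C^s}\le Ch^{1-s},\qquad dJ[\tilde V_h]=O(h).$$
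Proposition 4.4 gives $|dJ_h[V_h^*]|\ge c$. ∎

A surface descent direction requires a rule for moving the interior nodes. We allow any linear extension $\mathcal E_h:X_h|_\Gamma\to X_h$ that is bounded in the maximum norm, uniformly in $h$. Moving only the surface nodes is one example.

**Corollary 5.2.** *Let the assumptions of Theorem 5.1 hold.*

*i) Let $0\le s\le1$, and let $\mathscr B$ be a scalar product equivalent to that of $H^s(\Gamma,\mathbb R^3)$. Define $W\in H^s(\Gamma,\mathbb R^3)$ and $W_h\in X_h|_\Gamma$ by*
$$\mathscr B(W,v)=\int_\Gamma G\,v_n,\qquad\mathscr B(W_h,v)=dJ_h[\mathcal E_hv]$$
*for all $v$ in the respective space. Then $\|W_h-W\|_{H^s(\Gamma)}\ge ch^{s-1}$.*

*ii) Let $\mathscr B$ be a scalar product equivalent to that of $H^1_D$. Let $W_h\in X_h$ solve $\mathscr B(W_h,V)=dJ_h[V]$ for all $V\in X_h$. Then $\|W_h\|_1\asymp h^{-1/2}$.*

*Proof.* i) Take $v_h=h\rho(x'/h)n$. Then $\|\mathcal E_hv_h\|_\infty\le Ch$, so $\|\mathcal E_hv_h\|_{1,\infty}\le C$ by the inverse inequality. Proposition 4.4 gives $|\mathscr B(W_h-W,v_h)|\ge c$, while $\|v_h\|_{H^s(\Gamma)}\le Ch^{1-s}$.

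ii) For the lower bound, test with $V_h^*$. For the upper bound, (3.1), (1.6), Lemma 1.3 and Theorem 2.1 give $|dJ_h[V]|\le Ch^{-1/2}\|V\|_1$. ∎

The following table lists the types of descent directions discussed in [3, §8.2].

| Scalar product | Error norm | Lower bound |
|---|---|---|
| Hadamard | $L^2(\Gamma)$ | $ch^{-1}$ |
| Steklov–Poincaré type [21] | $H^{1/2}(\Gamma)$ | $ch^{-1/2}$ |
| Volume form [17] | $H^1(\Omega)$ | $ch^{-1/2}$ |
| Surface smoothing proposed in [3] | $H^1(\Gamma)$ | $c$ |

*Table 1: Errors of discrete descent directions under the assumptions of Corollary 5.2.*

**Remark 5.3.** Tests with a fixed smooth direction do not reveal this defect, by Corollary 3.3. A thin surface layer does not remove it either, because $\gamma(t)$ has a positive limit as $t\to0$.

## 6 Optimal Values

For small $\epsilon>0$, consider the admissible set
$$\mathcal U_\epsilon=\{\theta\in W^{1,\infty}(\Omega,\mathbb R^3):\ \theta=0\text{ on }\Gamma_D,\ \|D\theta\|_\infty\le\epsilon,\ \|\theta\|_\infty\le\epsilon^4\}.$$
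It does not depend on the mesh. For $\theta\in\mathcal U_\epsilon$, the value $J(\Omega_\theta)\in[0,\infty]$ is defined by the nontangential limits of the exact stress on $\Gamma_\theta$.

**Lemma 6.1.** *On the meshes $\mathcal T_h^t$, there are $\delta_0,C>0$ independent of $h$ such that*
$$|J_h(\delta V_h^*)-J_h(0)-\delta\,dJ_h[V_h^*]|\le C\delta^2\qquad\text{for }|\delta|\le\delta_0 .$$

*Proof.* Let $B^\delta$, $L^\delta$ and $u_h^\delta$ be the forms and the discrete state, pulled back from $\Omega_{\delta V_h^*}$. For small $\delta$, the form $B^\delta$ is uniformly coercive. Let $|f|$ be the norm of $f$ in $C^2(\mathbb T\times[-1,1])$.

The coefficients of $B^\delta$ and $L^\delta$ depend on $\delta$ only in the top layer, whose volume is $O(h)$. On that layer, the $L^2$-norm of $Du_h$ is at most
$$Ch^{1/2}\|Du\|_\infty+\|u-u_h\|_1\le Ch^{1/2}|f|.$$
The equation for $\dot u_h$ therefore gives $\|\dot u_h\|_1\le Ch^{1/2}|f|$. The remainder $e^\delta=u_h^\delta-u_h-\delta\dot u_h$ satisfies, for $v\in X_h$,
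$$B^\delta(e^\delta,v)=(L^\delta-L-\delta\dot L)(v)-(B^\delta-B-\delta\dot B)(u_h,v)-\delta(B^\delta-B)(\dot u_h,v).$$
Hence $\|e^\delta\|_1\le C\delta^2h^{1/2}|f|$.

We pass to maximum norms by a Bloch decomposition. The maps $f\mapsto\dot u_h$ and $f\mapsto e^\delta$ are linear and commute with translations by $6h\Lambda$. Suppose that $f$ is a single complex Fourier mode in $x'$, and let $w$ be either image. Then $|Dw|$ is $6h\Lambda$-periodic. Every element has $h^{-2}$ distinct translates, so (1.6) gives
$$\|Dw\|_\infty\le Ch^{-3/2}\cdot h\,\|w\|_1 .$$
The Fourier series of a smooth $f$ converges absolutely in the norm $|\cdot|$. Summing over the modes, we obtain $\|D\dot u_h\|_\infty\le C$ and $\|De^\delta\|_\infty\le C\delta^2$. Since $Du_h$ and $DV_h^*$ are also bounded, Taylor expansion of the pulled-back integrand proves the claim. ∎

For the exact functional we use the following theorem of Dahlberg, Kenig and Verchota [6], in the form given in [9, Theorems 1.1 and 3.7]. Let $U\subset\mathbb R^3$ be a bounded Lipschitz domain. Let $w\in H^1(U)$ be a weak solution of $\operatorname{div}\sigma(w)=0$ with traction $g\in L^2(\partial U)$. Then $Dw$ has a square integrable nontangential maximal function and nontangential limits almost everywhere. The traction is attained in this sense, and
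$$\|Dw\|_{L^2(\partial U)}\le C\big(\|g\|_{L^2(\partial U)}+\|Dw\|_{L^2(U)}\big).\tag{6.1}$$
The constant depends only on $\lambda$, $\mu$, and the diameter and Lipschitz character of $U$.

**Lemma 6.2.** *For small $\epsilon$ and all $\theta\in\mathcal U_\epsilon$, we have $J(\Omega_\theta)\ge J(\Omega)-C\epsilon^2$, with $C$ independent of $\epsilon$ and $\theta$.*

*Proof.* (Step 1) We have $\Omega_\theta=\{-1<x_3<\varphi(x')\}$ with $|\varphi|\le\epsilon^4$ and $|\nabla\varphi|\le2\epsilon$. The Korn, trace and extension constants of these domains are uniform. Extend $u$ smoothly across $\Gamma$. Let $u_\theta$ be the exact state on $\Omega_\theta$, and put $w=u_\theta-u$.

Extend a test field $v\in H^1_D(\Omega_\theta)$ by vertical reflection across $\Gamma_\theta$. The two state equations give
$$\int_{\Omega_\theta}\sigma(w):Dv=\Big(\int_{\Omega_\theta}-\int_\Omega\Big)\big(f\cdot v-\sigma(u):Dv\big).$$
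The symmetric difference of the domains has volume $O(\epsilon^4)$. Hence $\|w\|_{H^1(\Omega_\theta)}\le C\epsilon^2$. Moreover, $\operatorname{div}\sigma(w)=O(\epsilon^4)$, and the traction of $w$ on $\Gamma_\theta$ is $O(\epsilon)$.

Multiply $w$ by the members $\eta$ of a fixed partition of unity near $\Gamma$. Subtract from each $\eta w$ the Kelvin volume potential of its body force, whose local $H^2$-norm is $O(\epsilon^2)$. Apply (6.1) on boxes of fixed size bounded above by the graph of $\varphi$. This yields
$$\|Dw\|_{L^2(\Gamma_\theta)}\le C\epsilon .$$

(Step 2) Put $A(x')=Du_\theta(x',\varphi(x'))-Du(x',0)$. Then $A=Dw(\cdot,\varphi)+O(\epsilon^4)$, so $\|A\|_{L^2(\mathbb T)}\le C\epsilon$. With $\sigma$ and $N$ evaluated on $\Gamma$,
$$\mathcal F(\sigma+\mathbb CA)\ge\mathcal F(\sigma)+N:A-C|A|^2 .$$
For $|A|\le1$ this is Taylor's theorem. For $|A|\ge1$ it follows from $\mathcal F\ge0$ if $C$ is large. The surface element of $\Gamma_\theta$ is at least $dx'$. Thus, by (1.2),
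$$J(\Omega_\theta)\ge J(\Omega)+\int_{\mathbb T}\big[N_\Gamma:A+\zeta\,(\mathbb CA)_{33}\big]-C\epsilon^2 .$$
The boundary condition on $\Gamma_\theta$ gives $(\mathbb CA)_{33}=\sigma_{33}(u_\theta)=\nabla\varphi\cdot\sigma(u_\theta)\nabla\varphi$. This is $O(\epsilon^2)$ in $L^1$.

The term $N_\Gamma:A$ involves only horizontal derivatives. For $j=1,2$,
$$(\partial_jw)(\cdot,\varphi)=\partial_j[w(\cdot,\varphi)]-(\partial_3w)(\cdot,\varphi)\,\partial_j\varphi .$$
This chain rule holds on vertical translates of the graph, and passes to the limit by the maximal function bound. Its last term is $O(\epsilon^2)$ in $L^1$. After integration by parts, its first term contributes at most $C\|w\|_{L^2(\Gamma_\theta)}\le C\epsilon^2$. ∎

**Theorem 6.3 (Gap in the Optimal Value).** *Let $k\ge1$, let the load be nondegenerate, and use the meshes $\mathcal T_h^t$ with $\gamma(t)\ne0$. There are $c,\epsilon_0>0$ such that, for every $0<\epsilon\le\epsilon_0$ and all $h\le h_0(\epsilon)$,*
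$$\min_{\theta\in\mathcal U_\epsilon\cap X_h}J_h(\theta)\ \le\ \inf_{\theta\in\mathcal U_\epsilon}J(\Omega_\theta)-c\,\epsilon .$$
*In particular, every discrete minimizer $\theta_h$ satisfies $J(\Omega_{\theta_h})-J_h(\theta_h)\ge c\epsilon$.*

*Proof.* The minimum exists by compactness. The number $C_0=\|DV_h^*\|_\infty$ does not depend on $h$. Put $\delta=\operatorname{sign}(\gamma(t))\,\epsilon/C_0$. Then $\delta V_h^*\in\mathcal U_\epsilon$ for small $h$. By Lemma 1.3, Proposition 4.4 and Lemma 6.1,
$$\limsup_{h\to0}J_h(\delta V_h^*)\le J(\Omega)-\frac{2\mu|\gamma(t)|\kappa}{C_0}\,\epsilon+C\epsilon^2 .$$
Compare this with Lemma 6.2 and choose $\epsilon_0$ small. ∎

The failure probability is strictly increasing in $J$ [14]. The discrete optimum therefore understates the risk of its own design, however fine the mesh is.

## 7 Perspective on Further Research

The source of the defect is the term $\zeta\sigma_{33}(v)$ in (1.2). It can be removed by imposing the boundary condition on the stress before evaluating $\mathcal F$. This idea is not new. It is the discrete form of the elimination of normal derivatives in [3, §7.3], and an adjoint consistent modification in the sense of [15].

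For a matrix $A$ and a unit vector $\nu$, set
$$\hat{\mathcal F}(A,\nu)=\mathcal F\big(\mathbb C(A-z\otimes\nu)\big),\qquad z=\big(\mu I+(\lambda+\mu)\nu\otimes\nu\big)^{-1}(\mathbb CA)\nu .$$
The modified stress annihilates $\nu$. For the exact state we have $z=0$, so $J$ is unchanged. Let $\hat J_h(\theta)$ be the integral of $\hat{\mathcal F}(Du_{h,\theta},n_\theta)$ over $\Gamma_\theta$, where $n_\theta$ is the outer unit normal.

**Proposition 7.1.** *On every mesh family, $|d\hat J_h[V]-dJ[V]|\le Ch^{1/3}\|V\|_{1,\infty}$ for all $V\in X_h$.*

*Proof.* By (1.2), the derivative of $\hat{\mathcal F}$ at $(Du,n)$ in the direction $(\dot A,\dot\nu)$ is
$$N:\dot A-\zeta\,n\cdot\big((\mathbb C\dot A)n+\sigma\dot\nu\big)=N_\Gamma:\dot A .$$
By Lemma 1.3, the derivative at $(Du_h,n)$ differs from this by $O(h^{5/6})$ in $L^2(\Gamma)$. As in Theorem 2.1 iii), the new discrete adjoint state satisfies $\|\hat p_h-p\|_1\le Ch^{1/3}$.

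The proof of Proposition 3.1 now gives (3.3) for $d\hat J_h$, with $N_\Gamma$ and $\hat p_h$ in place of $N$ and $p_h$. On $\Gamma$, the state equation gives $\nabla\sigma_{33}=-f_3n$. Hence
$$N_\Gamma:(V\cdot\nabla)Du=V\cdot\nabla[\mathcal F(\sigma)]+\zeta\,n\cdot\tau(V).$$
Therefore $d\hat J_h[V]-dJ[V]=\int_\Gamma(\hat p_h-p)\cdot\tau(V)+O(h^{1/2}\|V\|_{1,\infty})$, and the trace theorem completes the proof. ∎

Three questions remain open. We have not treated curved reference domains. We have not classified the meshes on which Theorems 5.1 and 6.3 hold. Finally, we do not know whether the optimal values of $\hat J_h$ converge.

## 8 Conclusions

On the plate, the question in [3, §7.1] has a negative answer for every nondegenerate load, every degree and every quasi-uniform mesh family. On the layered meshes constructed here, uniform convergence of the discrete shape derivative requires a bound in $C^s$ with $s>1$. Under a Lipschitz bound, the discrete optimization can report a gain in reliability that no admissible shape achieves.

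## Appendix

*Proof of Lemma 1.3.* Put $e=I_hu-u_h$, and note that $\|D(u-I_hu)\|_\infty\le Ch$. Céa's lemma and the Aubin–Nitsche argument [5, 10] give $\|e\|_0+h\|e\|_1\le Ch^2$. If $k\ge2$, then $\|e\|_1\le Ch^2$, and (1.6) gives the bounds for $Du_h$.

For $k=1$ we use a local energy estimate in the manner of Nitsche and Schatz [19]. Let $h\le r\le1$. Let $0\le\eta\le1$ be smooth with $|D^j\eta|\le Cr^{-j}$ for $j=1,2$. Let $U$ be the union of the elements that meet its support, and put $Q=\|\eta e\|_1+h^2/r$. Then $\|\eta De\|_0\le CQ$.

On each element $D^2e=0$, so $|D^2(\eta^2e)|\le C(r^{-1}|\eta De|+r^{-2}|e|)$. Therefore
$$\|\eta^2e-I_h(\eta^2e)\|_1\le C\frac hr\,Q,\qquad\|I_h(\eta^2e)\|_1\le CQ.$$
The product rule and Galerkin orthogonality give
$$B(\eta e,\eta e)=B\big(e,\eta^2e-I_h(\eta^2e)\big)+B\big(I_hu-u,I_h(\eta^2e)\big)+\int_\Omega\mathbb C(e\otimes\nabla\eta):(e\otimes\nabla\eta).$$
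The right side is at most $C(h^2/r+h|U|^{1/2})Q$. By Korn's inequality,
$$\|\eta e\|_1\le C\big(h^2/r+h|U|^{1/2}\big).$$

First take $r=h^{2/5}$, and a cutoff that equals $1$ on a given element and has $|U|\le Cr^3$. Then $\|\eta e\|_1\le Ch^{8/5}$, and (1.6) gives $\|De\|_\infty\le Ch^{1/10}$.

Next take $r=h^{2/3}$, and a cutoff that equals $1$ on all elements meeting $\Gamma$ and has $|U|\le Cr$. Then $\|\eta e\|_1\le Ch^{4/3}$, and the elementwise inverse estimate gives $\|De\|_\Gamma\le Ch^{5/6}$.

The bound for $N-N_h$ follows because $\mathcal F'$ is locally Lipschitz and $Du_h$ is bounded. ∎
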